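# Targeted Reward Control of Binary Coordination Networks: When the Least Reward Is Asymptotically a Minimum-Cost Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much reward it takes to lead coordinating agents to a desired strategy is a basic question in the control of collective behavior. The problem is NP-hard, and the near-optimality of heuristics such as *iterative number to reward optimization* (INRO) has been observed only in simulations. We consider two-strategy coordination games with bounded payoffs on undirected networks of $n$ agents, and compare the least total reward with a minimum-cost flow that bounds it from below. For best-responders, we prove that the two differ by $o(n)$ for all payoffs if and only if disjoint *communities* can cover only $o(n)$ agents. A community is a group whose algebraic connectivity is at least a fixed fraction of its members' largest degree. On these networks, which include hypercubes and inverse-square small worlds of growing degree, a randomized polynomial-time algorithm finds rewards within $o(n)$ of the optimum. Under connectivity and degree conditions, it also handles mixtures with imitators and rational imitators. We then turn to best-responders with i.i.d. payoffs on random geometric networks of growing degree and extent. Although these networks have communities, the flow bound is again exact up to $o(n)$. When the agents differ only in their thresholds, we obtain in closed form the asymptotic cost of converting any given fraction of them. INRO attains this cost up to $o(n)$ if it starts from a small seeded disc, or if arbitrarily low thresholds occur and the expected degree is $o(\log n)$.

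**Index Terms:** Decision-making populations, network games, best-response, imitation, targeted reward control, rounding.

## I. Introduction

People choosing a technology or a social norm often prefer to do what their neighbors do. Such a population may settle on an undesired choice, and an agency may then pay some individuals to switch, expecting others to follow. What is the least that the agency must pay? Can it find out efficiently whom to pay?

Sakhaei, Maleki and Ramazi [1] proved that binary networks of coordinating best-responders, imitators and rational imitators almost surely equilibrate. Following [2], they studied the above questions as the *targeted* and *budgeted targeted reward control* problems. They proposed the greedy INRO algorithm, which needs no potential function, and found it close to optimal in simulations on random geometric networks. The optimum was computed for at most 15 agents, and no guarantee was proved.

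For best-responders, the problem is also known as the partial incentives or least-cost influence problem [3], [4]; see [5] for a general formulation. It is hard to approximate within a factor $2^{\log^{1-\varepsilon}n}$ [3], and NP-hard on planar and on chordal networks [6]. Exact polynomial algorithms exist for special classes, such as complete networks, trees and networks of bounded treewidth [3], [4], [6]. Mean-field methods apply to configuration models, which are locally trees [7]. A separate literature relates network structure to the spread of a strategy without rewards [8]–[10]. The closest work there is that of Pęski [10], who identified the equilibrium that contagion selects on lattices with random thresholds. These results do not determine the least reward on small-world or geometric networks.

We compare the least reward with a minimum-cost flow in which neighbors may share the benefit of their link. Our main result, Theorem 1, bounds the worst-case difference from above and below, on every undirected network, by the fraction of agents that can be packed into communities. It thereby characterizes the networks on which the flow gives the least reward up to $o(n)$ for all bounded coordination payoffs. The proof is an algorithm that rounds the flow to an order of adoption. We extend it to budgets on regular networks and, under a degree condition, to mixed update rules.

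Next, we consider random geometric networks of growing degree with i.i.d. best-responders. Theorem 2 shows that the flow bound is asymptotically exact there too. For agents who differ only in their thresholds, Theorem 3 evaluates the optimum and proves that INRO attains it, under either of two conditions that allow a cascade to start. All of our guarantees are additive. They give a ratio tending to one whenever the least reward is of order $n$.

## II. The least reward and the flow bound

The agents $\mathcal N=\{1,\dots,n\}$ are the nodes of a simple undirected network $\mathbb G$ with degrees $d_i$. Isolated agents play no game and are discarded. We write $e(A)$ for the number of edges inside $A$, $e(A,B)$ for the number between $A$ and $B$, and $y(A)=\sum_{i\in A}y_i$.

Each agent plays strategy 1 or 2 against all her neighbors, and her utility is the sum of her payoffs. We call the 1-players *adopters*. Agent $i$ has a coordination payoff matrix $\pi^i$, that is, $\pi^i_{kk}\ge\pi^i_{kl},\pi^i_{lk}$. Her *stake* and *threshold* are
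$$\delta_i=\pi^i_{11}-\pi^i_{21}+\pi^i_{22}-\pi^i_{12},\qquad \tau_i=\frac{\pi^i_{22}-\pi^i_{12}}{\delta_i}\in[0,1].$$
Throughout, the payoffs lie in $[0,1]$ and $0<\delta_i\le1$.

A reward $r_i\ge0$ is added to the first row of $\pi^i$. The *exposure* $p$ of an agent is the fraction of her neighbors who are adopters. Her utility from strategy 1 exceeds that from strategy 2 by
$$d_i\big(r_i-\delta_i(\tau_i-p)\big).\tag{1}$$

The agents revise one at a time, each infinitely often, by one of three update rules:

- A *best-responder* picks the strategy with the higher utility.
- An *imitator* copies the highest earner among herself and her neighbors.
- A *rational imitator* copies a highest earner only if this strictly raises her utility.

Ties are broken in favor of the current strategy.

The population starts at an equilibrium of the unrewarded game. Adding adopters or rewards cannot lower (1), lower an adopter's utility, or raise a non-adopter's utility. Hence no adopter ever switches back, and the population reaches a new equilibrium that does not depend on the activation sequence; see [1, Lemma 3 and Proposition 7].

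Let $R^*(k)$ be the infimum of $\sum_i r_i$ over the rewards that lead to at least $k$ adopters, and let $R^*=R^*(n)$. Finding $R^*$ is Problem 2 of [1], and inverting $k\mapsto R^*(k)$ is Problem 3.

Define the *price* of agent $i$ at exposure $p$ as
$$c_i(p)=\delta_i(\tau_i-p)^+,$$
except that $c_i\equiv0$ for initial adopters and for (unconditional) imitators. Prices are convex, nonincreasing and 1-Lipschitz, with values in $[0,1]$. For an ordering $\sigma$ of the agents, let $p_i^\sigma$ be the fraction of agent $i$'s neighbors who precede her, and let $c(\sigma)=\sum_ic_i(p_i^\sigma)$. The following reduction is standard for best-responders; see [3], [4], [11].

**Lemma 1.** *We have $R^*\ge\min_\sigma c(\sigma)$, with equality if all agents are best-responders.*

*Proof.* Given rewards under which everyone adopts, order the agents by adoption time. Then $r_i\ge c_i(p_i^\sigma)$ by (1). Conversely, give best-responders rewards $r_i>c_i(p_i^\sigma)$. If the final equilibrium had non-adopters, the first of them in $\sigma$ would strictly prefer strategy 1, a contradiction. ∎

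An ordering credits each edge to its later endpoint. A *fractional orientation* instead credits a share $z_{ij}\ge0$ of edge $ij$ to $i$, where $z_{ij}+z_{ji}=1$. The *score* of $i$ is $y_i=\sum_jz_{ij}$. Let $\mathcal Z(S)$ be the set of score vectors of fractional orientations of the induced network $\mathbb G[S]$. By the max-flow min-cut theorem (cf. [12]),
$$\mathcal Z(S)=\{y\in\mathbb R^S:\ y(S)=e(S),\ \ y(A)\ge e(A)\ \ \forall A\subseteq S\}.\tag{2}$$
The *flow bound* is
$$L=\min_{y\in\mathcal Z(\mathcal N)}\ \sum_ic_i(y_i/d_i).$$
This is a minimum-cost flow problem in which each edge sends one unit to its endpoints. Lemma 1 gives $L\le R^*$. Define
$$\operatorname{gap}(\mathbb G)=\sup\frac{R^*-L}{n},$$
where the supremum is over all populations of best-responders on $\mathbb G$ and all initial equilibria.

**Example 1.** Consider best-responders with $\delta_i=1$ and $\tau_i=1/2$ who all start at strategy 2. Splitting every edge equally gives $L=0$ on any network. On the complete network, every ordering costs $n/8+O(1)$. On the $k$-dimensional hypercube, ordering by Hamming weight gives binomially distributed exposures and costs at most $n/(4\sqrt k)$.

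The following notion accounts for the difference. For $|S|\ge2$, let $\mu(S)$ be the algebraic connectivity of $\mathbb G[S]$:
$$\mu(S)=\min\Big\{\sum_{ij\in\mathbb G[S]}(f_i-f_j)^2:\ f\in\mathbb R^S,\ f(S)=0,\ \|f\|=1\Big\}.$$
Let $\Delta_S=\max_{i\in S}d_i$, with degrees taken in the whole network.

**Definition 1 (Community).** A set $S$ with $|S|\ge2$ is a *$\lambda$-community* if $\mu(S)\ge\lambda\Delta_S$. Let $\kappa_\lambda(\mathbb G)$ be the largest fraction of agents that can be covered by disjoint $\lambda$-communities. A sequence of networks is *community-free* if $\kappa_\lambda\to0$ for every fixed $\lambda\in(0,1)$.

Taking $f$ proportional to a centered indicator gives $e(A,S\setminus A)\ge\mu(S)|A||S\setminus A|/|S|$. Thus, in a $\lambda$-community,
$$e(A,S\setminus A)\ge\tfrac29\lambda\Delta_S|S|\quad\text{whenever }A\subset S,\ \ \tfrac13|S|\le|A|\le\tfrac23|S|.\tag{3}$$

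## III. Control

### A. Targeted reward control

We turn a fractional orientation into an ordering by repeatedly splitting a block of agents into an earlier and a later part. Mean-zero walks toward the faces of a polytope are familiar from dependent rounding and discrepancy theory [13], [14]. Here we walk along vectors of small Laplacian energy. Moving the scores in such a direction forces a large movement of the edge shares, whose total variance is bounded.

**Lemma 2 (Rounding).** *Let the agents in $B\subseteq\mathcal N$ have degrees at most $\Delta$, and let $y\in\mathcal Z(B)$ and $\lambda\in(0,1)$. There are a random ordered partition of $B$ and a random fractional orientation of $\mathbb G[B]$, with score vector $Y$, such that:*

1. *every block is a singleton or a $\lambda$-community;*
2. *every edge between two blocks is credited entirely to the later one;*
3. $\mathbb E\|Y-y\|^2\le\lambda\Delta\, e(B)/4$.

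*For rational data, they can be sampled in expected polynomial time.*

*Proof.* We maintain an ordered partition and an internal score $w^S\in\mathcal Z(S)$ for each block $S$. The total score $y^t_i$ of $i\in S$ at step $t$ is $w^S_i$ plus her number of neighbors in earlier blocks. We start with the single block $B$ and $y^0=y$.

Suppose that a block $S$ is neither a singleton nor a $\lambda$-community. Then there is a nonzero $f\in\mathbb R^S$ with $f(S)=0$ and
$$\sum_{ij\in\mathbb G[S]}(f_i-f_j)^2\le\lambda\Delta\|f\|^2.\tag{4}$$
The set $\{\alpha:w^S+\alpha f\in\mathcal Z(S)\}$ is a compact interval containing $0$. Choose one of its endpoints $\alpha$ at random so that $\mathbb E\alpha=0$, and put $w=w^S+\alpha f$.

By (2), there is a set $A$ with $f(A)\ne0$ and $w(A)=e(A)$. In particular, $\emptyset\ne A\ne S$. Every orientation with score $w$ credits all edges between $A$ and $S\setminus A$ to $S\setminus A$. We may therefore replace $S$ by the consecutive blocks $A$ and $S\setminus A$, with the internal scores induced by such an orientation. The new total score is $y^{t+1}=y^t+\alpha f$, where $f$ is extended by zero.

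The process stops after fewer than $|B|$ steps, and we pad it with idle steps to a fixed length. Realizing the final internal scores gives an orientation $z$ with properties 1 and 2.

To prove property 3, let $z^t$ be the conditional expectation of $z$ given the first $t$ steps. Scores are linear in the orientation and $(y^t)$ is a martingale, so $z^t$ has score $y^t$. The increment $\zeta=z^{t+1}-z^t$ satisfies $\zeta_{ij}=-\zeta_{ji}$. It vanishes on edges that join different blocks at step $t$, because their final shares are already decided. Hence $\alpha f_i=\sum_{j\in S}\zeta_{ij}$ for $i\in S$, the sum being over neighbors of $i$. Multiplying by $f_i$ and summing gives
$$\alpha\|f\|^2=\sum_{ij\in\mathbb G[S]}\zeta_{ij}(f_i-f_j).$$
By the Cauchy–Schwarz inequality and (4),
$$\|y^{t+1}-y^t\|^2=\alpha^2\|f\|^2\le\lambda\Delta\,\|z^{t+1}-z^t\|^2,$$
where the last norm counts each edge once. Martingale increments are orthogonal, so summing over $t$ yields
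$$\mathbb E\|Y-y\|^2\le\lambda\Delta\sum_{ij\in\mathbb G[B]}\operatorname{Var}(z_{ij})\le\lambda\Delta\,e(B)/4.$$

For the running time, Gaussian elimination on the quadratic form either certifies $\mu(S)\ge\lambda\Delta_S$ or returns an integer vector $f$ of polynomial bit length satisfying (4). The endpoints are found by linear programming, and a nonempty proper set with $w(A)=e(A)$ by minimum cuts. Each endpoint has the form $(e(A)-w^S(A))/f(A)$. So a step multiplies the common denominator of the scores by an integer of polynomial bit length, and all bit lengths remain polynomial. ∎

Conversely, communities always produce a gap.

**Lemma 3.** *For every network and every $\lambda\in(0,1)$, $\operatorname{gap}(\mathbb G)\ge\lambda^2\kappa_\lambda/162$.*

*Proof.* Take disjoint $\lambda$-communities covering $\kappa_\lambda n$ agents, and retain each independently with probability $\theta=\lambda/9$. For an agent $i$ in a retained community $S$, let $d_i^S$ be her number of neighbors in $S$, and set
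$$\tau_i=1-\frac{d_i^S}{2d_i}.$$
Give all other agents threshold $0$. Let $\pi^i=\operatorname{diag}(1-\tau_i,\tau_i)$, so that $\delta_i=1$, and start from the equilibrium in which everyone plays 2.

Credit each edge with exactly one retained endpoint to that endpoint, and split all other edges equally. A retained agent's price is then half the fraction of her neighbors who lie in other retained communities. Hence $\mathbb EL\le\theta^2\kappa_\lambda n/2$.

Now fix an ordering and a retained community $S$. If $i\in S$ has $m_i$ earlier neighbors in $S$, her price is at least $(d_i^S/2-m_i)^+/\Delta_S$. Let $A$ consist of the first $\lfloor|S|/2\rfloor$ members of $S$. By (3),
$$\sum_{i\in A}\Big(\frac{d_i^S}2-m_i\Big)=\frac{e(A,S\setminus A)}2\ge\frac{\lambda\Delta_S|S|}9.$$
So every ordering spends at least $\lambda|S|/9$ on $S$. By Lemma 1,
$$\mathbb E(R^*-L)\ge\theta\Big(\frac\lambda9-\frac\theta2\Big)\kappa_\lambda n=\frac{\lambda^2\kappa_\lambda n}{162},$$
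and some outcome of the sampling attains at least this value. ∎

**Theorem 1 (Characterization).** *Let $\mathbb G$ be any network and $\lambda\in(0,1)$. For every population on $\mathbb G$, there is a random ordering $\sigma$, computable in expected polynomial time for rational data, with*
$$\mathbb E\,c(\sigma)\le L+\Big(\kappa_\lambda+\frac2{\ln(1/\lambda)}\Big)n.\tag{5}$$
*If all degrees are within a factor $K$ of each other, then $2/\ln(1/\lambda)$ may be replaced by $K\sqrt{\lambda/8}$. Moreover,*
$$\frac{\lambda^2}{162}\,\kappa_\lambda\ \le\ \operatorname{gap}(\mathbb G)\ \le\ \kappa_\lambda+\frac2{\ln(1/\lambda)}.\tag{6}$$
*In particular, $\operatorname{gap}(\mathbb G)\to0$ along a sequence of networks if and only if the sequence is community-free.*

*Proof.* Start from a fractional orientation attaining $L$. Suppose first that the degrees in a set $B$ lie in $[D,KD]$. Then $e(B)\le KD|B|/2$, so Lemma 2 and the Cauchy–Schwarz inequality give
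$$\mathbb E\sum_{i\in B}\frac{|Y_i-y_i|}{d_i}\le K\sqrt{\lambda/8}\;|B|.\tag{7}$$
Order the agents by blocks, and arbitrarily inside each block. A singleton $i$ has exactly $Y_i$ earlier neighbors in $B$. The other agents lie in disjoint $\lambda$-communities, and each has price at most 1. Since prices are 1-Lipschitz, taking $B=\mathcal N$ proves the claim for comparable degrees.

For a general network, let $K=\lambda^{-1/4}$, draw $U$ uniformly from $[0,1)$, and put agent $i$ in class $\lfloor U+\log_Kd_i\rfloor$. Credit every edge between two classes to its endpoint of lower degree.

Consider an edge $ij$ with $d_j=\rho d_i$, where $\rho\ge1$. It joins different classes with probability at most $\ln\rho/\ln K$. In that case it lowers only the exposure of $j$, and by at most $1/(\rho d_i)$. Since $(\ln\rho)/\rho\le1/\mathrm e$, the expected increase of the total price is at most
$$\frac1{\mathrm e\ln K}\sum_{ij\in\mathbb G}\frac1{\min(d_i,d_j)}\le\frac n{\mathrm e\ln K}.$$
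The values of $U$ give at most $n$ different partitions, so we may choose the best one.

Place the classes in decreasing order of degree and apply Lemma 2 inside each. By (7),
$$\mathbb E\,c(\sigma)\le L+\Big(\kappa_\lambda+\frac4{\mathrm e\ln(1/\lambda)}+\frac{\lambda^{1/4}}{\sqrt8}\Big)n.$$
This implies (5), because $\lambda^{1/4}\ln(1/\lambda)\le4/\mathrm e$ and $(4/\mathrm e)(1+1/\sqrt8)<2$. Lemmas 1 and 3 then give (6). The last statement follows from (6) by taking the limit along the sequence and, for the upper bound, letting $\lambda\to0$ afterward. ∎

The algorithm need not know $\kappa_\lambda$. It can try $\lambda=1/2,\dots,1/n$ and keep the cheapest ordering. This gives the following result.

**Corollary 1.** *On a community-free sequence of networks of best-responders, rewards that make everyone adopt and have expected total $R^*+o(n)$ can be found in expected polynomial time. The error is uniform over payoffs and initial equilibria.*

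### B. Budgeted targeted reward control

On regular networks with equal stakes, one ordering serves all budgets.

**Proposition 1.** *Consider best-responders with $\delta_i=1$ on a $d$-regular network, all initially playing 2, and let $\lambda\in(0,1)$. There is a random ordering such that the total price $P_k$ of its first $k$ agents satisfies*
$$\mathbb E\max_k\big(P_k-R^*(k)\big)\le\big(\kappa_\lambda+\sqrt{\lambda/8}\big)n.$$

*Proof.* Let $y\in\mathcal Z(\mathcal N)$ minimize $\sum_ib_i^2$, where $b_i=\tau_i-y_i/d$. An edge $ij$ with $b_i<b_j$ is credited entirely to $j$, since otherwise moving some of its credit to $j$ would lower the objective. Hence $T=\{i:b_i\le0\}$ satisfies $y(T)=e(T)$.

If rewards lead to the adopter set $S$, then by (1) and (2),
$$\sum_ir_i\ \ge\ \sum_{i\in S\setminus T}\tau_i-\frac{e(S\cup T)-e(T)}d\ \ge\ \sum_{i\in S\setminus T}b_i=\sum_{i\in S}b_i^+.$$
So $R^*(k)$ is at least the sum of the $k$ smallest $b_i^+$.

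Apply Lemma 2 to each level set of $b$, and concatenate the resulting orderings by increasing $b$. Then $P_k$ exceeds that sum by at most $\sum_i|p_i^\sigma-y_i/d|$, for all $k$ at once. The expectation of this error is bounded using (7) for singletons, and by 1 for each community member. ∎

### C. Network games with mixed update rules

No potential function is needed to include imitation. A sparse set of highly rewarded agents can lead all imitators.

**Proposition 2.** *Consider a connected network of best-responders, imitators and rational imitators that contains a best-responder or an initial adopter. For every ordering $\sigma$,*
$$R^*\le c(\sigma)+\frac{8\,d_{\max}\big(1+\ln(d_{\min}+1)\big)}{d_{\min}^2}\,n,$$
*and rewards approaching this bound can be constructed in polynomial time. Hence, on a community-free sequence of such networks with $d_{\max}\ln(d_{\min}+1)/d_{\min}^2\to0$, we have $R^*=L+o(n)$, and the conclusion of Corollary 1 holds.*

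*Proof.* The greedy algorithm finds a dominating set of size at most $n(1+\ln(d_{\min}+1))/(d_{\min}+1)$ [15, Section 1.2]. Add to it a best-responder or initial adopter $v$. While a dominating set is disconnected, two of its components can be joined by adding at most two agents. We thus obtain a connected dominating set $D\ni v$ at most four times as large.

Give every agent slightly more than $c_i(p_i^\sigma)$, and give the members of $D$ a further $2d_{\max}/d_{\min}$. Strategy 1 is then always strictly better for a member of $D$. Moreover, an adopter in $D$ earns at least $2d_{\max}$, which is more than any non-adopter earns.

In the final equilibrium, $v$ is an adopter. So is every member of $D$ adjacent to an adopter in $D$, whatever her update rule. Thus all of $D$ adopts, and the highest earners in every neighborhood are adopters. Therefore all imitators adopt, and a rational imitator adopts whenever a best-responder would. The argument of Lemma 1 now shows that everyone adopts. The last statement follows from Theorem 1 and $L\le R^*$. ∎

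## IV. Examples of community-free networks

Networks whose links are spread over many scales have few communities. Place the agents at the leaves of a rooted binary tree. Group the neighbors of agent $i$ by their lowest common ancestor with $i$, and let $\theta_i$ be the fraction of them in the largest group.

**Proposition 3.** *For every such tree, $\kappa_\lambda\le\frac9{2\lambda n}\sum_i\theta_i$.*

*Proof.* Let $S$ be a $\lambda$-community. Descend from the root, always into a child containing the most members of $S$, until the set $A$ of remaining members has $|A|\le2|S|/3$. Then $|A|\ge|S|/3$. For $i\in S\setminus A$, all members of $A$ have the same lowest common ancestor with $i$. Hence, by (3),
$$\tfrac29\lambda\Delta_S|S|\le e(A,S\setminus A)\le\Delta_S\sum_{i\in S}\theta_i.$$
Divide by $\Delta_S$ and sum over disjoint communities. ∎

**Example 2.** Splitting the $k$-dimensional hypercube one coordinate at a time gives $\theta_i=1/k$. So hypercubes are community-free.

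**Example 3.** Consider an undirected version of Kleinberg's small world [16]. The agents form a $2^k\times2^k$ grid, and each pair at distance $\rho$ is linked independently with probability $\gamma/\rho^2$, where $0<\gamma\le1$. Every expected degree is $\Theta(\gamma k)$. Assume that $\gamma k\to\infty$, however slowly.

Halving the two sides alternately gives a tree of depth $2k$. Fix a depth at which a side of length $s$ is halved. A uniformly random agent lies in the $u$th line from the cut, where $u$ is uniform on $\{1,\dots,s/2\}$. The other half of her box lies at distances between $u$ and $2s$. So her number $X$ of neighbors there has conditional mean $O(\gamma(1+\ln(s/u)))$, and $\mathbb EX^2=O(\gamma)$.

Summing over the depths, her largest group has expected size $O(\sqrt{\gamma k})$. Her degree is $\Omega(\gamma k)$ with probability tending to one. By Proposition 3, $\kappa_\lambda\to0$ in probability for every $\lambda$. Corollary 1 thus applies with probability tending to one, even if the payoffs are chosen adversarially after the network is drawn.

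## V. Random geometric networks

Let the agents be the points of a Poisson process of intensity $d/\pi$ on a square torus of side $\ell$, and link two agents if their distance is at most 1. We let $d\to\infty$ and $\ell\to\infty$ at arbitrary rates, so that $n\sim d\ell^2/\pi$. All agents are best-responders and initially play 2. Their payoff matrices are i.i.d. from a fixed law, independently of their positions.

Asymptotic statements in this section hold in probability. We use the laws of large numbers for counts of agents and edges, and the consequence of Poisson concentration that
$$\sum_i|d_i-d|=o(nd).\tag{8}$$
By (8), dividing scores by $d$ instead of $d_i$ changes any sum of exposures by $o(n)$.

Small squares induce cliques, so these networks are not community-free. For random payoffs, however, the gap disappears for a different reason.

### A. Traveling fronts

Suppose that adoption sweeps across the plane, and that agents of type $k$ adopt with delay $a_k$. Let $F$ be the distribution function of the first coordinate $\xi$ of a uniform point in the unit disc. A neighbor of type $l$ then precedes an agent of type $k$ with probability $F(a_k-a_l)$.

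The next lemma shows that delays can deliver any exposures allowed by edge counting. It is a one-sided variant of the fitting of score sequences by paired-comparison models; cf. [17].

**Lemma 4.** *Let $m_1,\dots,m_K>0$ have sum $m$, and write $m_A=\sum_{k\in A}m_k$. Suppose that $q\in\mathbb R^K$ satisfies*
$$\sum_{k\in A}m_kq_k\le m_A\Big(m-\frac{m_A}2\Big)\qquad\forall A\subseteq\{1,\dots,K\}.\tag{9}$$
*For every $\varepsilon>0$, there are delays $a_k\ge0$ with $\sum_lm_lF(a_k-a_l)\ge q_k-\varepsilon$ for all $k$.*

*Proof.* Define
$$J(a)=\frac12\sum_{k,l}m_km_l\,\mathbb E\max(a_k+\xi,a_l)-\sum_km_kq_ka_k.$$
Since $\xi$ is symmetric and has no atoms,
$$\partial_kJ(a)=m_k\Big(\sum_lm_lF(a_k-a_l)-q_k\Big).$$
By Jensen's inequality, each expectation is at least $\max(a_k,a_l)$. So for $a\ge0$ and $A_t=\{k:a_k>t\}$,
$$J(a)\ge\int_0^\infty\Big[m_{A_t}\Big(m-\frac{m_{A_t}}2\Big)-\sum_{k\in A_t}m_kq_k\Big]dt\ge0.$$
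For $\eta>0$, let $a$ minimize $J(a)+\eta\|a\|^2$ over $a\ge0$. Then $\eta\|a\|^2\le J(0)$ and
$$\partial_kJ(a)\ge-2\eta a_k\ge-2\sqrt{\eta J(0)}.$$
Taking $\eta$ small proves the lemma. ∎

**Theorem 2.** *In the random geometric model above, $R^*=L+o(n)$ for every fixed law of the payoff matrices.*

*Proof.* Rounding $(\tau_i,\delta_i)$ up to a grid of mesh $\varepsilon$ changes each price by at most $2\varepsilon$. So we may assume that there are finitely many types, with probabilities $m_k>0$ and prices $c_k$. Let $v$ be the minimum of $\sum_km_kc_k(q_k)$ over the vectors $q\in[0,1]^K$ that satisfy (9) with $m=1$.

In any fractional orientation, the total score of the agents with types in $A$ is at most the number of edges meeting them. This number is $nd\,m_A(1-m_A/2)+o(nd)$. By (8), the mean exposures of the types satisfy (9) up to $o(1)$. Convexity of the prices gives $L\ge vn-o(n)$.

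Conversely, apply Lemma 4 to a minimizer $q$. Cut the torus open and order the agents by their first coordinate plus their delay. For an agent of type $k$ at distance more than 1 from the cut, the number of earlier neighbors is Poisson with mean at least $d(q_k-\varepsilon)$. Hence all but $o(n)$ agents have exposure at least $q_k-2\varepsilon$, and $R^*\le(v+2\varepsilon)n+o(n)$. Since $L\le R^*$ and $\varepsilon$ is arbitrary, the result follows. ∎

### B. The cost of a given adoption level

From now on $\delta_i=1$, so that the agents' choices differ only through their thresholds. Write $\tau_i=\tau(s_i)$, where $\tau$ is the quantile function and the *ranks* $s_i$ are i.i.d. uniform on $[0,1]$. Define
$$V(x)=\int_0^x(\tau(s)-s)\,ds,\qquad g(h)=\min_{x\in[0,1]}\big(V(x)-hx\big),$$
and let $x_h$ be the smallest minimizer. This is Pęski's random-utility dominant outcome [10] under the uniform reward $h$. The function $x_h$ is nondecreasing, and $g(h)-g(0)=-\int_0^hx_u\,du$. We may therefore define
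$$W(x)=\max_{h\in[0,1]}\big(hx+g(h)-g(0)\big)=\int_0^1(x-x_h)^+\,dh.\tag{10}$$
Since $V(x)-x$ is nonincreasing, $g(1)=V(1)-1$ and $W(1)=V(1)-\min V$.

The lower bound uses coarse-graining in the manner of Lebowitz and Penrose [18].

**Lemma 5.** *For every $x\in[0,1]$, $R^*(xn)\ge W(x)n-o(n)$.*

*Proof.* Let $H(U)=\sum_{i\in U}\tau_i-e(U)/d$. We first show that for fixed $h\in[0,1]$, uniformly over $U\subseteq\mathcal N$,
$$H(U)-h|U|\ge g(h)n-o(n).\tag{11}$$
Tile the torus by squares $Q$ whose side $\eta$ tends to a small positive constant. Each holds $\nu=d\eta^2/\pi$ agents in expectation. After deleting $o(n)$ agents from $U$, we may assume that $u_Q=|U\cap Q|/\nu\le1$ for all $Q$. By (8), this changes $H(U)$ by $o(n)$.

The thresholds in $U\cap Q$ sum to at least the sum of the $|U\cap Q|$ smallest thresholds in $Q$. Since $\nu\to\infty$, the Glivenko–Cantelli theorem gives, uniformly in $U$,
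$$\sum_{i\in U}\tau_i\ge\nu\sum_Q\int_0^{u_Q}\tau(s)\,ds-o(n).$$
Each square is within distance 1 of at most $\pi(1+3\eta)^2/\eta^2$ squares, including itself. Using $2u_Qu_{Q'}\le u_Q^2+u_{Q'}^2$, we obtain
$$\frac{e(U)}d\le\frac\nu2(1+3\eta)^2\sum_Qu_Q^2.$$
So the left side of (11) is at least
$$\nu\sum_Q\big(V(u_Q)-hu_Q\big)-O(\eta)n-o(n).$$
As $\eta$ is arbitrarily small, (11) follows.

Now let $T=\{i:s_i\le x_0\}$, so that $H(T)=g(0)n+o(n)$. Suppose that rewards lead to an adopter set $S$ with $|S|\ge xn$. At their switching times, the agents in $S\setminus T$ have at most $e(S\cup T)-e(T)$ adopting neighbors in total. By (1), (8) and (11),
$$\sum_ir_i\ge H(S\cup T)-H(T)-o(n)\ge\big(hx+g(h)-g(0)\big)n-o(n).$$
Maximizing over $h$ completes the proof. ∎

### C. Asymptotic optimality of INRO

At each equilibrium, INRO [1] computes for every non-adopter $j$ her current price $\rho_j$ and the number $n_j\ge1$ of new adopters that paying her would produce. It pays an agent who maximizes $n_j/\rho_j^\beta$, with zero prices taken first. We assume $\beta\ge1$ and ignore the arbitrarily small surcharge that breaks indifference.

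We allow a set of *seeds*, possibly empty, to be bought before INRO starts. Let $C_h$ be the set obtained from the seeds by repeatedly adding any agent whose price, at her exposure to the current set, is at most $h$.

**Lemma 6.** *On any network of best-responders, when INRO is at an equilibrium with $k$ adopters, it has spent at most $\int_0^1(k-|C_h|)^+dh$, apart from the seeds.*

*Proof.* Consider a step that starts from the adopter set $X$, and let $\rho$ be the lowest price of a non-adopter. If $\rho=0$, the step is free. Otherwise the chosen agent satisfies $n_j/\rho_j^\beta\ge1/\rho^\beta$, so
$$\rho_j\le n_j\,\rho\,(\rho/\rho_j)^{\beta-1}\le n_j\rho.$$
For $h<\rho$, the construction of $C_h$ never leaves $X$. The step therefore costs at most
$$n_j\int_0^1\mathbf 1\{|C_h|\le|X|\}\,dh.$$
For fixed $h$, the steps with $|X|\ge|C_h|$ together add at most $(k-|C_h|)^+$ adopters. Summing over the steps proves the claim. ∎

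Either of the following conditions allows a cascade to start.

**(A)** The seeds are the agents in one prescribed disc whose radius tends to infinity and is $o(\ell)$. Buying them costs $o(n)$.

**(B)** There are no seeds, $\mathbb P(\tau_i<h)>0$ for every $h>0$, and $d=o(\log n)$.

**Lemma 7.** *Under (A) or (B), $|C_h|\ge x_{h'}n-o(n)$ for all fixed $0<h'<h\le1$.*

This is a random geometric counterpart of Pęski's lattice theorem [10, Theorem 3]. The proof, given in the Appendix, follows his scheme of a starting group, a contagion wave and percolation. Lemma 4 supplies the wave.

**Theorem 3 (Least reward and optimality of INRO).** *In the random geometric model with $\delta_i=1$, for every $x\in[0,1]$,*
$$R^*(xn)=W(x)\,n+o(n).$$
*In particular,*
$$\frac{R^*}n\ \longrightarrow\ \max_{x\in[0,1]}\int_x^1\big(\tau(s)-s\big)\,ds.$$
*Under (A) or (B), INRO with any $\beta\ge1$ has spent $W(x)n+o(n)$ when it first reaches at least $xn$ adopters.*

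*Proof.* Assume (A) or (B). The monotone function $x_h$ is continuous at almost every $h$. At each such $h$, Lemma 7 gives $\mathbb E(x_h-|C_h|/n)^+\to0$. By bounded convergence and (10),
$$\int_0^1(xn-|C_h|)^+dh\le W(x)n+o(n).$$
Apply Lemma 6 just before the step that reaches $xn$ adopters. That step costs at most 1, so INRO spends at most $W(x)n+o(n)$, including the seeds.

The agency can always arrange (A). Hence $R^*(xn)\le W(x)n+o(n)$ without any further assumption. Lemma 5 gives the matching lower bound for every choice of rewards, including those of INRO. ∎

The function $W$ is continuous, and strictly increasing where it is positive. Moreover, the budgeted version of INRO agrees with INRO as long as at least one unit of budget remains. This solves the budgeted problem as well.

**Corollary 2.** *In the setting of Theorem 3, let the budget be $bn$ with $0<b<W(1)$. The largest attainable fraction of adopters converges to the solution $x$ of $W(x)=b$. Under (A) or (B), budgeted INRO attains the same limit.*

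**Example 4.** If $\mathbb P(\tau_i\le t)=t^2$, then $\tau(s)=\sqrt s$ and $R^*/n\to1/6$. For $d=o(\log n)$, the ratio of the cost of unseeded INRO to the optimum tends to one. If the thresholds are uniform on $[0,2/3]$, as in the simulations of [1], then $V(x)=-x^2/6$ and $W\equiv0$. In that case Theorem 3 shows that both costs are $o(n)$ under (A) or (B), but it does not bound their ratio.

## VI. Conclusion

For binary coordinating best-responders with bounded payoffs, a minimum-cost flow gives the least reward up to $o(n)$ for all payoffs exactly when the networks are community-free. On these networks, rounding the flow gives a polynomial-time controller that is within $o(n)$ of optimal. Under connectivity and degree conditions, it also applies to mixed update rules.

On random geometric networks of growing degree, the same bound is attained for i.i.d. payoffs by a traveling front. With equal stakes, INRO attains it once a cascade can start. This proves an asymptotic form of the near-optimality reported in [1].

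Several questions remain. Theorem 1 shows that communities defeat the flow bound, but not that they make the problem computationally hard. We have also not analyzed INRO at bounded degree, with unequal stakes, or in the presence of imitators.

## Appendix

We use the following standard consequence of [19] and [20]. Consider site percolation with a fixed range of dependence on a square grid whose side tends to infinity. If each site is open with probability tending to one, uniformly over the sites, then the fraction of sites in the largest open cluster tends to one in probability.

*Proof of Lemma 7.* Let $x=x_{h'}$, which we may assume is positive, and let $\varepsilon=(h-h')/5$. Call an agent *eligible* if her rank is at most $x$.

*Step 1: delays.* Up to a null set, partition $[0,x]$ into finitely many intervals $I_k$ of lengths $m_k>0$, on each of which $\tau$ varies by at most $\varepsilon$. An agent with rank in $I_k$ has type $k$. Let $q_k$ be the mean of $\tau-h'$ over $I_k$.

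Since $\tau$ is nondecreasing and $x$ minimizes $V(t)-h't$,
$$\sum_{k\in A}m_kq_k\le\int_{x-m_A}^x(\tau(s)-h')\,ds\le\int_{x-m_A}^xs\,ds=m_A\Big(x-\frac{m_A}2\Big).$$
So Lemma 4 applies with $m=x$ and gives delays $a_k$. Let $\bar a=\max_ka_k$.

*Step 2: local growth.* Given a center $o$, assign the time $|z-o|+a_k$ to an eligible agent of type $k$ at position $z$. Choose a constant $R$ so large that, whenever $|z-o|\ge R$ in the plane, the fraction of the unit disc around $z$ on which $|z'-o|<|z-o|+t$ is within $\varepsilon$ of $F(t)$ for all $t$.

Call $o$ *good* if the following holds for every eligible agent with $R\le|z-o|\le2R+\bar a$. If her type is $k$, then at least a fraction $q_k-4\varepsilon$ of her neighbors are eligible and have smaller times.

For one such agent, the number of these neighbors is Poisson with mean at least $d(q_k-2\varepsilon)$, and her degree is Poisson with mean $d$. She violates the condition with probability $\mathrm e^{-\Omega(d)}$. The expected number of agents in the annulus is $O(d)$. By the Mecke formula for Poisson processes, $o$ is good with probability tending to one. This event depends only on the disc $B(o,2R+\bar a+1)$.

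Suppose that $o$ is good and that all eligible agents in $B(o,R)$ belong to $C_h$. An agent of type $k$ has threshold at most $q_k+h'+\varepsilon$. At exposure $q_k-4\varepsilon$ or more, her price is thus at most $h'+5\varepsilon=h$. By induction on the assigned times, all eligible agents with time at most $2R+\bar a$ belong to $C_h$. These include all eligible agents in $B(o,2R)$.

*Step 3: percolation.* Place the centers on a square grid of the torus with spacing in $[R/2,R]$. The largest cluster $\mathcal K$ of good centers contains a fraction $1-o(1)$ of all centers. Adjacent centers satisfy $B(o',R)\subseteq B(o,2R)$.

Hence, if $C_h$ contains the eligible agents of $B(o,R)$ for one $o\in\mathcal K$, it does so for every $o\in\mathcal K$. These discs cover all but a fraction $o(1)$ of the grid cells. By Poisson concentration, the remaining cells hold $o(n)$ agents. So in this case $C_h$ contains all but $o(n)$ eligible agents.

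*Step 4: starting under (A).* Let the grid contain the center of the seeded disc. By translation symmetry, this center belongs to $\mathcal K$ with probability tending to one. The radius of the disc eventually exceeds $R$. Step 3 gives $|C_h|\ge xn-o(n)$.

*Step 5: starting under (B).* Fix $\eta\in(0,\varepsilon)$ with $\tau(\eta)<h$, and generate the ranks in two stages. First draw provisional ranks uniformly from $[\eta,1]$. Then mark each agent independently with probability $\eta$, and redraw the ranks of the marked agents uniformly from $[0,\eta]$. The final ranks are i.i.d. uniform.

Carry out Steps 2 and 3 with eligibility and types defined by the provisional ranks. Their law is at total variation distance $\eta$ from uniform. So the Poisson mean in Step 2 is still at least $d(q_k-3\varepsilon)$, which suffices. The induction remains valid, because marked agents belong to $C_h$ at any exposure and unmarked agents keep their provisional ranks. There are at least $(x-\eta)n-o(n)$ eligible agents.

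The positions and the cluster $\mathcal K$ are independent of the marks. With probability tending to one, there are $\Omega(\ell^2)$ disjoint discs $B(o,R)$ with $o\in\mathcal K$, each holding at most $2dR^2$ agents. These discs are entirely marked independently, each with probability at least $\eta^{2dR^2}$. This probability is $\ell^{-o(1)}$, because $d=o(\log n)$ and $n\sim d\ell^2/\pi$.

So, with probability tending to one, some such disc is entirely marked, and its agents all lie in $C_h$. Step 3 gives $|C_h|\ge(x-\eta)n-o(n)$. Since $\eta$ can be arbitrarily small, the proof is complete. ∎
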